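# Truth-Tracking by Argument-Based Belief under Growing Awareness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the awareness logic of Burrieza and Yuste-Ginel, an agent believes the conclusions of her grounded arguments. We ask whether such an agent, with fixed defeasible rules, can be relied on to reach the true answer to a question when all evidence and all arguments eventually arrive, in an order she does not control. First, we characterise the problems that some agent solves: in each world, the answer must be determined by finite evidence together with the fact that finitely many hypotheses *of her language* are never refuted. Some problems that are learnable in the limit fail this condition. By contrast, for two-sided (positive and negative) data, every learnable problem is solved by some agent who is aware of all arguments from the outset. Second, for two-sided data, we characterise what can be solved with propositional rules and no undercutting. Third, we compute the vocabulary that is needed. For a yes/no question about two-sided data, in a language whose other atoms are observational, $k$ new atoms suffice exactly when the question is learnable with at most $2^{k+1}-1$ mind changes.

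## 1 Introduction

A method of forming beliefs can be judged by the coherence of what it produces at each moment, or by whether it eventually leads to the truth. Formal argumentation has mostly applied the first standard, both to abstract frameworks [10] and to structured ones such as ASPIC⁺ [15]. Formal learning theory applies the second [11, 12, 18].

Both traditions have been connected with epistemic logic. On the learning side, Baltag, Gierasimczuk and Smets proved that conditioning on a plausibility order is *universal*: with a suitable prior, it solves every inductive problem that any method solves [2, 3]. On the argumentation side, there are logics in which beliefs are determined by the grounded semantics [19, 5, 6]. That of Burrieza and Yuste-Ginel [6] treats learning a fact and becoming aware of an argument as different actions. It can therefore model an inquirer who is subject to two limitations:

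**L1** *Evidence arrives gradually.* Every observable truth is eventually announced, in an order that the agent does not choose.

**L2** *Arguments arrive gradually.* Every argument eventually comes to her attention, again in an order that she does not choose.

The universality theorem concerns L1 alone. Our question, which as far as we know has not been raised, is: *which inductive problems can argument-based belief solve under L1 and L2 together?* The answer turns out to depend on what the agent's language can express, even when the observables and the question are held fixed.

We first recall the logic and define inquiry in it (Section 2). We then characterise the solvable problems and show that, for two-sided data, dropping L2 restores universality (Section 3). Finally, we show that countably many new atoms always make a learnable problem solvable. For yes/no questions about two-sided data, in an otherwise observational language, we find the exact number required (Section 4). The two characterisation theorems are proved in the Appendix.

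## 2 Inquiry in an awareness logic

We recall what we need from [6]. Over a countable set of atoms, the sets $\mathsf F$ of **formulas** and $\mathsf A$ of **arguments** are generated by

$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box\varphi\mid\mathsf{aware}(\alpha)\mid\mathsf{conc}(\alpha)=\varphi\mid\mathsf{strict}(\alpha)\mid\mathsf{undercuts}(\alpha,\alpha)\mid\mathsf{wellshap}(\alpha),$$

$$\alpha::=\langle\varphi\rangle\mid\langle\alpha_1,\dots,\alpha_n\twoheadrightarrow\varphi\rangle\mid\langle\alpha_1,\dots,\alpha_n\Rightarrow\varphi\rangle .$$

A formula is **propositional** if it is built from atoms by $\neg$ and $\wedge$. We write $\Diamond$ for $\neg\Box\neg$, and $\vdash_0$ for classical consequence, which treats non-Boolean formulas as atoms. A **theory** is a consistent set of formulas closed under $\vdash_0$.

Each argument displayed above has **conclusion** $\mathsf{Conc}(\alpha)=\varphi$. The **subarguments** of $\alpha$ are $\alpha$ itself and the subarguments of the $\alpha_i$. Its **premisses** are the formulas $\psi$ such that $\langle\psi\rangle$ is a subargument. Steps marked $\twoheadrightarrow$ are deductive. A step marked $\Rightarrow$ is defeasible, and its **rule** is $((\mathsf{Conc}(\alpha_1),\dots,\mathsf{Conc}(\alpha_n)),\varphi)$. An argument without defeasible steps is **strict**.

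A **model** $M=(W,\mathcal B,\mathcal O,\mathcal D,\mathfrak n,\|\cdot\|)$ consists of:

- a set of worlds $W$, a non-empty $\mathcal B\subseteq W$, and a valuation $\|\cdot\|$;
- an awareness set $\mathcal O\subseteq\mathsf A$;
- a set $\mathcal D$ of rules $((\varphi_1,\dots,\varphi_n),\varphi)$ with $\{\varphi_1,\dots,\varphi_n,\varphi\}\nvdash_0\bot$ and $\{\varphi_1,\dots,\varphi_n\}\nvdash_0\varphi$;
- a partial function $\mathfrak n$ that names rules by atoms.

The formula $\Box\varphi$ is true iff $\varphi$ holds throughout $\mathcal B$, and $\mathsf{aware}(\alpha)$ is true iff $\alpha\in\mathcal O$. Of the last four operators we only need that their truth values depend on nothing but syntax, $\mathcal D$ and $\mathfrak n$. The **basic beliefs** $K(M):=\{\varphi\mid M\models\Box\varphi\}$ form a theory.

An argument is **well-shaped** if its deductive steps are $\vdash_0$-valid and its defeasible steps have rules in $\mathcal D$. We say that $\alpha$ **defeats** $\beta$ in either of two cases.

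- *Undercutting:* $\mathsf{Conc}(\alpha)=\neg\mathfrak n(R)$ for the rule $R$ of a defeasible step of $\beta$.
- *Rebuttal:* $\beta$ is not strict, and it has a subargument $\beta'$ such that $\mathsf{Conc}(\alpha)$ contradicts $\mathsf{Conc}(\beta')$, and $\alpha$ is strict or $\beta'$ is not.

*Restricted* rebuttal also requires $\beta'$ to end in a defeasible step. All our results hold for both versions. About "contradicts" we only use that $\neg\psi$ contradicts $\psi$ and that contradicting formulas are jointly $\vdash_0$-inconsistent. It may thus be read as joint inconsistency or as equivalence to the negation.

The framework $AF^M$ consists of the well-shaped members of $\mathcal O$ whose premisses lie in $K(M)$, with the defeat relation. A set **defends** an argument if each defeater of that argument is defeated by a member of the set. The **grounded extension** is the least fixed point of the monotone map sending a set to the arguments it defends. It is conflict-free [10]. The **argument-based belief** $\mathsf B(\alpha,\varphi)$ holds iff $\alpha$ is in the grounded extension of $AF^M$ and concludes $\varphi$.

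We use two actions from [6]. **Acquiring** $\alpha$ adds it to $\mathcal O$. **Announcing** $\varphi$ restricts the model to the worlds where $\varphi$ holds.

Let us now turn to inquiry. A **problem** $P$ consists of a set $W$ with a valuation, a set of propositional formulas called **observables**, and a set of at least two propositional formulas called **answers**. The truth-sets of the answers are non-empty and partition $W$. We write $a_w$ for the answer true at $w$. The problem is **two-sided** if the complement of the truth-set of every observable is the truth-set of an observable.

A piece of **evidence** is a finite, possibly empty, conjunction of observables. For propositional formulas, $\varphi$ **entails** $\psi$ if $\|\varphi\|\subseteq\|\psi\|$ in $W$. A propositional $\varphi$ is **verified at** $w$ if some evidence true at $w$ entails it, and **refuted at** $w$ if $\neg\varphi$ is verified there.

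The truth-sets of pieces of evidence form a base for a topology on $W$. The worlds at which $\varphi$ is not refuted form the closure $\mathrm{cl}\|\varphi\|$. In a two-sided problem, the truth-set of a piece of evidence is closed as well as open.

A **stream** for $w$ is an infinite sequence of pieces of evidence true at $w$ that includes every observable true at $w$. A **learner** maps each finite sequence of evidence to an answer or to "?". We call $P$ **learnable** if some learner, for every $w$ and on every stream for $w$, eventually always outputs $a_w$. No computability is required, here or below.

An **agent** is a pair $(\mathcal D,\mathfrak n)$ as in the definition of a model. For evidence $E$ and $S\subseteq\mathsf A$, put

$$M[E,S]:=(\|E\|,\|E\|,S,\mathcal D,\mathfrak n,\|\cdot\|),$$

with the valuation restricted to $\|E\|$. A **run** for $w$ is an infinite sequence of acquisitions of arguments and announcements of evidence true at $w$, in which every argument is acquired and every observable true at $w$ is announced. Starting from $M[\top,\emptyset]$, it produces models $M[E_t,S_t]$. The preconditions that [6] places on announcements are always met.

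- The agent **solves** $P$ if, for every $w$ and every run for $w$, at each sufficiently late stage $\mathsf B(\alpha,a_w)$ holds for some $\alpha$.
- She **stably solves** $P$ if moreover, on each such run, a single $\alpha$ serves from some stage on, and from that stage on no other answer is believed.

She (stably) solves $P$ **with full awareness** if the same holds when runs start from $M[\top,\mathsf A]$.

**Interpretation.** The set $W$ represents the agent's background assumptions, which are true. The pair $(\mathcal D,\mathfrak n)$ plays the role of a prior: it may be tailored to the problem, but it must work in every world and on every run. The rules may be infinite in number, and they may mention the agent's basic beliefs and her awareness. Full awareness keeps L1 and drops L2.

## 3 Solvable problems

A **test** is a pair $(E,\Phi)$, where $E$ is evidence and $\Phi$ is a finite set of propositional formulas. A world **passes** the test if $E$ is true there and no member of $\Phi$ is refuted there. A problem is **testable** if every world $w$ passes a test that is passed only by worlds with answer $a_w$. The members of $\Phi$ need not be true at $w$, or even jointly consistent.

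**Theorem 1.** *For every problem $P$, the following are equivalent:*

*(a) some agent solves $P$;*

*(b) some agent stably solves $P$;*

*(c) some agent stably solves $P$ with full awareness;*

*(d) $P$ is testable.*

The proof is in the Appendix, and Section 4 gives learnable problems that are not testable. By the equivalence of (a) and (c), L2 costs exactly as much as requiring a fully aware agent to settle on one argument for her answer.

We now show that, for two-sided data, a fully aware agent who may keep changing her argument loses nothing. An agent is **introspective** if $\mathfrak n$ is empty and all her rules have the form $((\eta),a)$, where $a$ is an answer and $\eta$ is a $\vdash_0$-consistent Boolean combination of $\Box$-formulas. Such rules meet the constraints on $\mathcal D$, because answers are contingent and $\vdash_0$ treats $\Box$-formulas as independent atoms.

**Lemma 1.** *Let the agent be introspective and let $E$ be true at $w$. Suppose that every rule whose antecedent is true in $M=M[E,S]$ concludes $a_w$. Then every argument of $AF^M$ is in the grounded extension and has a conclusion true at $(M,w)$.*

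*Proof.* Basic beliefs are true at $w$, and all well-shaped steps preserve truth at $w$. So all subarguments of arguments in $AF^M$ have true conclusions, and there are no rebuttals. As no rule has a name, there are no undercuts either. ∎

**Proposition 1.** *Every learnable two-sided problem is solved with full awareness by some agent, all of whose argument-based beliefs are eventually true.*

*Proof.* Let $L$ be a successful learner, and list the observables as $e_1,e_2,\dots$, allowing repetitions. For $s\in\{0,1\}^n$, let $d_s$ be the conjunction of the $e_i$ with $s_i=1$ and the $\neg e_i$ with $s_i=0$. Let $\sigma_s$ be the sequence whose $i$-th term is $e_i$ if $s_i=1$ and $\top$ otherwise. Put

$$\eta_s:=\Box d_s\wedge\Diamond e_{n+1}\wedge\Diamond\neg e_{n+1}.$$

Take the introspective agent with the rules $((\eta_s),L(\sigma_s))$, for those $s$ such that $\eta_s$ is consistent and $L(\sigma_s)$ is an answer.

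Fix $w$, and let $s(n)$ record the truth values of $e_1,\dots,e_n$ at $w$. The $\sigma_{s(n)}$ are the initial segments of a stream for $w$, so there is $n_0$ with $L(\sigma_{s(n)})=a_w$ for all $n\ge n_0$. By two-sidedness, the evidence eventually decides $e_1,\dots,e_{n_0}$. From then on, $\eta_s$ can be true only if $s=s(n)$ with $n\ge n_0$, so Lemma 1 applies.

Consider any such stage. If some observable is undecided, let $e_{n+1}$ be the first. Then $\eta_{s(n)}$ is a basic belief, and $\langle\langle\eta_{s(n)}\rangle\Rightarrow a_w\rangle$ is in the framework. Otherwise, all remaining worlds have the same streams as $w$, hence the same answer, and $\langle a_w\rangle$ is in the framework. ∎

Introspective agents leave all the work to the filter that basic beliefs impose on premisses. At the other extreme, call an agent **plain** if her rules contain only propositional formulas and $\mathfrak n$ is empty. A plain agent is limited to one hypothesis per world.

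**Theorem 2.** *For every two-sided problem $P$, the following are equivalent:*

*(a) some plain agent solves $P$;*

*(b) some plain agent stably solves $P$;*

*(c) for every $w$, some propositional formula is not refuted at $w$ but is refuted at every world with a different answer.*

The proof is again in the Appendix. The example at the end of the next section shows that (c) is strictly stronger than testability.

## 4 The price in vocabulary

An **expansion** of a problem adds new atoms to the language and assigns them arbitrary subsets of $W$. Worlds, observables and answers stay the same, so learnability is unaffected. Testability can change.

**Proposition 2.** *Every learnable problem has a testable expansion by countably many atoms. If each answer is true at just one world, a learnable problem is testable as it stands.*

*Proof.* Let $L$ be a successful learner. For a finite sequence $\sigma$ of evidence, let $N_\sigma$ be the set of worlds satisfying all terms of some extension $\tau$ of $\sigma$ with $L(\tau)\ne L(\sigma)$. This set is open.

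For each $w$ there is a $\sigma$ true at $w$ with $w\notin N_\sigma$. Otherwise we could build a stream for $w$ on which the output of $L$ changes infinitely often; this is the locking argument of [4]. Every $v\notin N_\sigma$ that satisfies $\sigma$ has $a_v=L(\sigma)$, since $\sigma$ extends to a stream for $v$ along which the output no longer changes.

Add an atom $z_\sigma$ with truth-set $W\setminus N_\sigma$ for each $\sigma$. It is refuted exactly on $N_\sigma$, so $(\bigwedge\sigma,\{z_\sigma\})$ is the required test for $w$. If $\|a_w\|=\{w\}$, then $a_w$ is refuted throughout $N_\sigma$ and can replace $z_\sigma$. ∎

We now count the atoms exactly. Call an atom **observational** if its truth-set is both open and closed. A **bare yes/no problem** is a two-sided problem whose answers are an atom $a$ and its negation, and in which all other atoms are observational. A learner **changes its mind** whenever it outputs an answer different from the last answer it gave.

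**Theorem 3.** *For every bare yes/no problem $P$ and every $k\geq0$, the following are equivalent:*

*(a) some expansion of $P$ by $k$ atoms is solved by some agent;*

*(b) some expansion of $P$ by $k$ atoms is stably solved by some plain agent;*

*(c) $P$ is learnable with at most $2^{k+1}-1$ mind changes on every stream.*

In particular, modal rules and undercutting never save an atom. For the proof, define decreasing closed sets

$$W_0:=W,\qquad W_{n+1}:=\mathrm{cl}(W_n\cap\|a\|)\cap\mathrm{cl}(W_n\setminus\|a\|).$$

If $w\in W_n\setminus W_{n+1}$, say that $w$ has **rank** $\rho(w)=n$. Such a $w$ lies outside $\mathrm{cl}(W_n\setminus\|a_w\|)$. Hence some evidence $E_w$ true at $w$ excludes this closure, which contains $W_{n+1}$. That is:

$(\ast)$ every $v\in\|E_w\|$ has $\rho(v)\le\rho(w)$, and $a_v=a_w$ if $\rho(v)=\rho(w)$.

The link between such ranks and mind changes is standard [12, 13, 9]. We include a proof of the version we need.

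**Lemma 2.** *$P$ is learnable with at most $n$ mind changes iff $W_{n+1}=\emptyset$.*

*Proof.* Suppose $W_{n+1}=\emptyset$. Given total evidence $E$, take the largest $j$ with $\|E\|\cap W_j\neq\emptyset$. Output the answer that holds throughout this set if there is one, and "?" otherwise. Along a stream, $j\le n$ never increases, and at most one answer is given for each value of $j$. Convergence follows from $(\ast)$.

Conversely, let $w\in W_{n+1}$. Feed a successful learner a stream for $w$ until it outputs $a_w$. The evidence so far is true at some $v\in W_n$ with the other answer. Continue with a stream for $v$ until it outputs $a_v$, and so on down to $W_0$. This forces $n+1$ mind changes. ∎

*Proof of Theorem 3.* Put $N=2^{k+1}$. By Lemma 2, (c) says that $W_N=\emptyset$. In an expansion by $k$ atoms, a **cell** is a set obtained by fixing the truth values of $a$ and of the new atoms. There are at most $N$ cells. Clearly (b) implies (a).

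*(a) implies (c).* Let $C(w)$ be the set of cells whose closure contains $w$. By Theorem 1, $w$ passes a test $(E,\Phi)$ that determines its answer. Choose an open $U$ with $w\in U\subseteq\|E\|$ that misses all cells outside $C(w)$, and on which the finitely many observational atoms in $\Phi$ are constant.

For $v\in U$ we have $C(v)\subseteq C(w)$. On $U$, each member of $\Phi$ coincides with a union of cells. So if $C(v)=C(w)$, then $v$ passes the test and $a_v=a_w$.

It follows by induction that $|C(w)|\ge n+1$ for $w\in W_n$. For $n=0$, the cell of $w$ is in $C(w)$. If $w\in W_{n+1}$, then $U$ contains some $v\in W_n$ with $a_v\neq a_w$, and so $C(v)\subsetneq C(w)$. Therefore $W_N=\emptyset$.

*(c) implies (b).* Every world has rank below $N$. Let the $k$ new atoms give, at each world $w$, the binary digits of $\lfloor\rho(w)/2\rfloor$. Fix $w$, and let $h$ be the conjunction of $E_w$ with the formula defining the cell of $w$. As $h$ is true at $w$, it is not refuted there.

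Suppose $h$ is not refuted at $v$. Then $v\in\|E_w\|$, since this set is closed, and $\|E_v\|$ contains a world $u$ satisfying $h$. By $(\ast)$,

$$\rho(u)\le\rho(v)\le\rho(w).$$

Since $u$ and $w$ share a cell, $a_u=a_w$ and $\rho(w)-\rho(u)\le1$. So $\rho(v)$ equals $\rho(u)$ or $\rho(w)$, and in both cases $(\ast)$ gives $a_v=a_w$. Theorem 2 now applies. ∎

We end the section with an example. A detector will click at most twice, and the agent wonders whether it will click exactly once ($a$). The worlds are the infinite binary sequences with at most two 1s. The observables are the atoms $e_n$ ("it clicks at time $n$") and their negations, and $a$ is the only other atom.

A learner succeeds by answering $a$ just when it has seen exactly one click. Here $W_1$ consists of the worlds with at most one click, $W_2$ contains only the silent world, and $W_3=\emptyset$. By Lemma 2 and Theorem 3, *no agent solves this problem, whatever her rules*, although by Proposition 1 one solves it with full awareness. The proof of Theorem 3 supplies the missing atom: "it never clicks".

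Suppose we add instead the atom $q$: "it clicks, and the first click comes at an even time". The problem becomes testable:

- only the silent world passes $(\top,\{\neg a\wedge q,\ \neg a\wedge\neg q\})$;
- only the world with a single click at $n$ passes $(e_n,\{a\})$;
- a world with two clicks is identified by evidence.

Yet no plain agent solves it. Near the silent world, any formula not refuted there coincides with a non-empty union of cells. Each of the four cells has in its closure one-click worlds arbitrarily close to the silent world, so condition (c) of Theorem 2 fails.

Finally, allow any finite number of clicks and ask whether that number is even. Counting shows that this is learnable. Both answers are dense, so $W_n=W$ for all $n$, and no finite number of new atoms is enough.

## 5 Concluding remarks

**Closely related work.** The closest results are those of [2, 3]. In [2], learnability is characterised by countable partitions into locally closed sets, and conditioning is proved universal. The first half of Proposition 2 is essentially a reading of that characterisation. The worlds passing a test form a locally closed set, but one whose closed part must be a finite intersection of closures of definable sets. This dependence on the language is what Theorems 1–3 add. Minimal revision also fails to be universal [3, 1], for reasons unrelated to vocabulary or awareness. Definability and learnability are related, in a setting without arguments, in [14].

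Pollock [17] already distinguished what a defeasible reasoner accepts in the limit from what is warranted by all arguments at once. Our comparison concerns convergence to the *truth* and ranges over all choices of rules. The two success criteria are analogous to behaviourally correct and explanatory learning [8], and introspective rules borrow an idea from autoepistemic logic [16]. Lemma 4 below is a form of the known contamination of grounded semantics by *ex falso* arguments [7, 20]. Our theorems measure how far a choice of rules can work around it.

**Future work.** Our lower bounds use classical deduction, the grounded semantics and the uncontrolled order of arguments. We have not determined what happens under other semantics, or under repairs of contamination such as [20]. We also leave open the exact power, in a fixed vocabulary, of agents with propositional rules and undercutting, and the exact count of atoms for questions with more than two answers.

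## Appendix (Proofs of Theorems 1 and 2)

The main task is to extract tests from an arbitrary successful agent. We first show that a conflict among arguments that basic beliefs cannot defeat can be used to remove every non-basic belief. We then describe the agent's basic beliefs in the limit. These two steps yield, at each world, an argument for the true answer that the limit beliefs do not defeat. The finitely many formulas on which that argument depends give the test. In Lemmas 3–6, the problem and the agent are fixed.

**Tenable arguments.** For a theory $K$ and $S\subseteq\mathsf A$, let $F(K,S)$ be the framework of well-shaped members of $S$ with premisses in $K$. Defeat depends only on syntax and $\mathfrak n$, so $AF^M=F(K(M),\mathcal O)$.

The finite set $V(\beta)$ of **vulnerabilities** of $\beta$ consists of:

- $\neg\mathfrak n(R)$, for each named rule $R$ of a defeasible step of $\beta$;
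- $\neg\mathsf{Conc}(\beta')$, for each non-strict subargument $\beta'$ (under restricted rebuttal, for each subargument ending in a defeasible step).

Call $\beta$ **$K$-tenable** if it is well-shaped, its premisses lie in $K$, and $V(\beta)\cap K=\emptyset$. Subarguments of $K$-tenable arguments are $K$-tenable.

**Lemma 3.** *Let $\alpha,\beta$ be in $F(K,S)$.*

*(i) If $\mathsf{Conc}(\alpha)\in V(\beta)$, then $\alpha$ defeats $\beta$.*

*(ii) If $\alpha$ defeats $\beta$, then $\mathsf{Conc}(\alpha)\vdash_0\xi$ for some $\xi\in V(\beta)$. In particular, strict arguments are undefeated.*

*Proof.* Both items follow directly from the definitions, except for the case in (ii) of a strict $\alpha$ rebutting a strict subargument. That case cannot occur, since both conclusions would lie in the consistent set $K$. ∎

**Lemma 4 (Collapse).** *Let $\beta_1,\dots,\beta_n$ be $K$-tenable, let $\chi$ be the conjunction of their conclusions, and suppose $\neg\chi\in K$. Put*

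$$\delta_\psi:=\langle\beta_1,\dots,\beta_n,\langle\neg\chi\rangle\twoheadrightarrow\neg\psi\rangle .$$

*Suppose that $\delta_\psi\in S$ whenever $\psi\notin K$ is the conclusion of a defeasible step of a member of $S$. Then all conclusions of the grounded extension of $F(K,S)$ lie in $K$.*

*Proof.* Let $I$ be the set of arguments of $F(K,S)$ with conclusion in $K$. Take an argument $\gamma\notin I$ of the framework. Since $K$ contains its premisses and is deductively closed, some defeasible step of $\gamma$ has a conclusion $\psi\notin K$. Then $\delta_\psi$ belongs to the framework, and it defeats $\gamma$ by Lemma 3(i).

The set $V(\delta_\psi)\subseteq\bigcup_iV(\beta_i)\cup\{\neg\neg\psi\}$ is disjoint from $K$. By Lemma 3(ii), no member of $I$ defeats $\delta_\psi$. So $I$ defends only members of $I$, and therefore contains the least fixed point of the defence map. ∎

**Basic beliefs in the limit.** For each world $w$, translate formulas $\varphi$ into propositional formulas $\varphi^w$ as follows.

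- The translation fixes atoms and commutes with $\neg$ and $\wedge$.
- It sends $\mathsf{aware}(\beta)$ to $\top$.
- It sends formulas headed by $\mathsf{conc}$, $\mathsf{strict}$, $\mathsf{undercuts}$ or $\mathsf{wellshap}$ to $\top$ or $\bot$, according to their truth value for the fixed agent.
- It sends $\Box\varphi$ to $\top$ if $\varphi^w$ is verified at $w$, and to $\bot$ otherwise.

Being a uniform substitution, the translation preserves $\vdash_0$. Hence

$$K_w:=\{\varphi\mid\varphi^w\text{ is verified at }w\}$$

is a theory. Its propositional members are exactly the formulas verified at $w$.

**Lemma 5.** *Let $\varphi\in\mathsf F$ and $w\in W$.*

*(i) There is evidence $E$ true at $w$ with the following property. If $E'$ is evidence true at $w$ that entails $E$, and $S$ contains every $\beta$ such that $\mathsf{aware}(\beta)$ occurs in $\varphi$, then $\varphi\in K(M[E',S])$ iff $\varphi\in K_w$.*

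*(ii) There is a test passed by $w$ such that, for every $v$ passing it, $\varphi\in K_v$ iff $\varphi\in K_w$.*

*Proof.* For (i), we show by induction on $\varphi$ that $E$ can be chosen so that $\varphi$ and $\varphi^w$ have the same truth-set in every such $M[E',S]$. Applying this to $\Box\varphi$ gives the claim. The base cases are immediate, and the Boolean cases follow by conjoining evidence.

For $\Box\psi$, take the evidence given for $\psi$. If $\psi^w$ is verified at $w$, strengthen it so that it entails $\psi^w$; then $\Box\psi$ is true in $M[E',S]$. Otherwise, every $E'$ true at $w$ is true at some world falsifying $\psi^w$, and $\Box\psi$ is false in $M[E',S]$.

For (ii), we find by induction a test passed by $w$ such that $\varphi^v=\varphi^w$ for all $v$ passing it, and again apply this to $\Box\varphi$. Two tests can be combined by conjoining their evidence and joining their sets of formulas, so only the case $\Box\psi$ needs attention. Take the test $(E,\Phi)$ given for $\psi$. If $\psi^w$ is verified at $w$, strengthen $E$ so that it entails $\psi^w$. Otherwise, add $\neg\psi^w$ to $\Phi$. ∎

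**Successful agents.** The next lemma contains everything we use about success.

**Lemma 6.** *Suppose that the agent solves $P$, or stably solves it with full awareness. Then for every $w$:*

*(i) some argument for $a_w$ is $K_w$-tenable;*

*(ii) if $\beta_1,\dots,\beta_n$ are $K_w$-tenable and the negation of the conjunction of their conclusions is in $K_w$, then $a_w$ is verified at $w$;*

*(iii) if an answer $a$ has a $K_w$-tenable argument and is not refuted at $w$, then $a=a_w$.*

*Proof.* Item (iii) follows from the other two. If $a\ne a_w$, then $\neg(a\wedge a_w)\in K_w$. By (i) and (ii), $a_w$ is verified at $w$, so $a$ is refuted there.

*Case 1: the agent solves $P$.* There are evidence $E_0$ true at $w$ and a finite $S_0$ such that $a_w$ is believed in $M[E,S]$, for all evidence $E$ true at $w$ that entails $E_0$ and all finite $S\supseteq S_0$. Otherwise, from any stage, finitely many actions would lead to a stage at which $a_w$ is not believed. Alternating such moves with the actions that a run must contain would give a run for $w$ with infinitely many failures.

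Call $S$ *closed* if it contains every $\beta$ such that $\mathsf{aware}(\beta)$ occurs anywhere in a member of $S$. Every finite set has a finite closed superset. If $S\supseteq S_0$ is finite and closed, apply Lemma 5(i) to the finitely many premisses of its members. For strong enough evidence $E$ true at $w$, we obtain $AF^{M[E,S]}=F(K_w,S)$. Hence:

$(\dagger)$ for every finite closed $S\supseteq S_0$, the grounded extension of $F(K_w,S)$ contains an argument for $a_w$.

For (i), take a finite closed $S_1\supseteq S_0$. Add $\langle\xi\rangle$ for every $\gamma\in S_1$ and every $\xi\in V(\gamma)\cap K_w$. The resulting set is finite and closed, so $(\dagger)$ gives a grounded argument $\alpha$ for $a_w$. If $\xi\in V(\alpha)\cap K_w$, then $\alpha$ is not strict and so belongs to $S_1$. But then $\langle\xi\rangle$ is an undefeated defeater of $\alpha$, which is impossible. So $\alpha$ is $K_w$-tenable.

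For (ii), take a finite closed $S_1\supseteq S_0\cup\{\beta_1,\dots,\beta_n\}$. Add $\delta_\psi$ for every $\psi\notin K_w$ that is the conclusion of a defeasible step of a member of $S_1$. These arguments contain no new defeasible steps and no new $\mathsf{aware}$-formulas. The resulting set is therefore finite and closed, and it meets the hypothesis of Lemma 4. With $(\dagger)$, this gives $a_w\in K_w$.

*Case 2: the agent stably solves $P$ with full awareness.* Fix a run for $w$, and put $K^t:=K(M[E_t,\mathsf A])$. By Lemma 5(i), $K^t$ eventually agrees with $K_w$ on any given finite set of formulas.

Let $\alpha$ be the argument on which the agent settles. For large $t$ it is $K^t$-tenable, because any $\xi\in V(\alpha)\cap K^t$ would give an undefeated defeater $\langle\xi\rangle$. Hence it is $K_w$-tenable, which proves (i). Under the hypothesis of (ii), Lemma 4 applies to $F(K^t,\mathsf A)$ for all large $t$. So $a_w\in K^t$ for all large $t$, and $a_w\in K_w$. ∎

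**Proof of Theorem 1.** Clearly (b) implies (a).

*Each of (a) and (c) implies (d).* Given $w$, take $\alpha$ as in Lemma 6(i). Apply Lemma 5(ii) to all premisses and vulnerabilities of $\alpha$, combine the resulting tests, and add $a_w$ to the set of formulas. The world $w$ passes this test. If $v$ passes it, then $\alpha$ is $K_v$-tenable and $a_w$ is not refuted at $v$. By Lemma 6(iii), $a_v=a_w$.

*(d) implies (b) and (c).* There are countably many tests. List as $(E^i,\Phi^i)$, $i=1,2,\dots$, those that are passed by some world, and only by worlds with a single answer $a^i$. Put

$$\theta_i:=\Box E^i\wedge\bigwedge_{\varphi\in\Phi^i}\Diamond\varphi,\qquad \eta_i:=\theta_i\wedge\bigwedge_{l<i}\neg\theta_l .$$

Take the introspective agent with the rules $((\eta_i),a^i)$ for all consistent $\eta_i$.

Fix $w$, and let $m$ be the least index of a test that it passes. On any run for $w$, the formula $\theta_m$ is true once the evidence entails $E^m$. For $l<m$, either $E^l$ is false at $w$ or a member of $\Phi^l$ is refuted at $w$, so $\theta_l$ is eventually always false.

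From some stage on, then, $\eta_m$ is a basic belief and is the only true antecedent of a rule. Since $a^m=a_w$, Lemma 1 applies. Thus no false answer is believed, and $\langle\langle\eta_m\rangle\Rightarrow a_w\rangle$ is in the grounded extension whenever the agent is aware of it. This covers both growing and full awareness. ∎

**Proof of Theorem 2.** Clearly (b) implies (a).

*(a) implies (c).* Fix $w$. If $a_w$ is verified at $w$, take evidence true at $w$ that entails $a_w$. Its truth-set is closed, so it is the required formula.

Otherwise, take $\alpha$ as in Lemma 6(i). It is not strict, since $a_w\notin K_w$. Let $\psi_1,\dots,\psi_n$ be the conclusions of its defeasible steps, which are propositional. They are conclusions of $K_w$-tenable subarguments, so by Lemma 6(ii) their conjunction is not refuted at $w$.

Obtain $\alpha'$ from $\alpha$ by replacing the conclusion $\varphi$ of every subargument by $\varphi^w$. Deductive steps remain valid. The rules of defeasible steps are propositional, hence unchanged. So $\alpha'$ is a well-shaped argument for $a_w$ whose premisses are verified at $w$. Choose evidence $E$ true at $w$ that entails them all, and put

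$$h:=E\wedge\psi_1\wedge\dots\wedge\psi_n .$$

Then $h$ is not refuted at $w$. By induction, $h$ entails the conclusion of every subargument of $\alpha'$.

Suppose $h$ is not refuted at $v$. As $\|E\|$ is closed, $E$ is true at $v$, so the premisses of $\alpha'$ lie in $K_v$. No conclusion of a subargument of $\alpha'$ is refuted at $v$, and no rule has a name. So $\alpha'$ is $K_v$-tenable and $a_w$ is not refuted at $v$. By Lemma 6(iii), $a_v=a_w$.

*(c) implies (b).* List without repetition as $h_1,h_2,\dots$ the propositional formulas $h$ such that $\mathrm{cl}\|h\|$ is non-empty and lies within one answer. Let $\mathfrak n$ be empty. Let $\mathcal D$ consist of all pairs $((E),h_i)$ that meet the two constraints on rules, where $E$ is evidence entailing $\neg h_l$ for every $l<i$.

Fix $w$, and let $m$ be least such that $h_m$ is not refuted at $w$. Then $h_m$ entails $a_w$. Choose evidence $E$ true at $w$ that entails $\neg h_l$ for all $l<m$. The set $\{E,h_m\}$ is consistent. Put

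$$\alpha:=\langle\langle\langle E\rangle\Rightarrow h_m\rangle,\langle h_m\to a_w\rangle\twoheadrightarrow a_w\rangle,$$

with $\twoheadrightarrow$ in place of $\Rightarrow$ if $E\vdash_0h_m$. This argument is well-shaped.

Consider any stage $M$ of a run for $w$ at which the evidence entails $E$, and at which the agent is aware of $\alpha$ and of all $\langle\neg h_l\rangle$ with $l<m$. All these arguments belong to $AF^M$. Define

$$T:=\{\varphi\in\mathsf F\mid (E'\wedge h_m)\to\varphi\ \text{ holds throughout $M$, for some evidence $E'$ true at } w\}.$$

Since $h_m$ is not refuted at $w$, the set $T$ is a theory. It contains $K(M)$ and $h_m$, and it contains no answer other than $a_w$. Moreover, any evidence $E''\in T$ is true at $w$: every neighbourhood of $w$ meets $\|E''\|$, and this set is closed.

Call an argument of $AF^M$ *clean* if it has no defeasible step concluding some $h_l$ with $l<m$. By induction, all subarguments of a clean argument have conclusions in $T$. The only case to check is a defeasible step $((E''),h_i)$ with $i\ge m$. There $E''\in T$, so $E''$ is true at $w$ and does not entail $\neg h_m$. Hence $i=m$.

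Every argument that is not clean is defeated by one of the undefeated arguments $\langle\neg h_l\rangle$. So the grounded extension contains only clean arguments, and no answer other than $a_w$ is believed. Finally, $\alpha$ is clean. By Lemma 3(ii) and the consistency of $T$, no clean argument defeats it. It is therefore defended by the arguments $\langle\neg h_l\rangle$, and belongs to the grounded extension at every such stage. ∎
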